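# Generalized quasi-equilibrium problems and continuous maps without continuous selections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous selection of the parameter map reduces a generalized quasi-equilibrium problem to a quasi-equilibrium problem. We study this reduction, without local convexity, for continuous maps with compact convex values. For a closed convex subset $Y$ of an F-space, all such maps into $Y$ have continuous selections through every point of their graphs if and only if every compact convex subset of $Y$ is locally convex. On an infinite-dimensional compact convex subset of a normed space, this is also exactly when the reduction always recovers every solution. For $0<p<1$, selections always exist in the positive cone of $L^p(0,1)$, but there is a continuous polytope-valued map from the Hilbert cube into $L^p(0,1)$ with none. For finite-dimensional values in a quasi-normed space we prove a selection theorem under a sharp logarithmic condition on the dimension.

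*Keywords:* Quasi-equilibrium; Continuous selection; Continuous multimap; Non-locally convex space; Needle point; Barycenter

## 1. Introduction

Let $S:X\multimap X$ and $T:X\multimap Y$ be multimaps and $\varphi:X\times Y\times X\to\mathbb R$ a function. The *generalized quasi-equilibrium problem* (GQEP) asks for

$$\hat x\in S(\hat x),\quad \hat y\in T(\hat x)\quad\text{with}\quad \varphi(\hat x,\hat y,u)\le 0\ \text{ for all }u\in S(\hat x).$$

Let $\operatorname{Sol}(S,T,\varphi)$ be the set of all $\hat x$ that occur in a solution. If $T$ is a single-valued function $f$, this is the *quasi-equilibrium problem* (QEP) for $(x,u)\mapsto\varphi(x,f(x),u)$. If also $S(x)=X$ for all $x$, it is the equilibrium problem of Blum and Oettli [1].

Chen, Lin and Park [2] combined two ideas. They deduced GQEPs from QEPs through the inclusion

$$\bigcup\{\operatorname{Sol}(S,f,\varphi): f\text{ a continuous selection of }T\}\subset \operatorname{Sol}(S,T,\varphi),\tag{1}$$

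and they worked in admissible spaces, such as $\ell^p$, $H^p$ and $L^p=L^p(0,1)$ for $0<p<1$. Their selections are either assumed or obtained from the local intersection property. A single-valued function has that property only if it is locally constant.

We ask whether the two ideas are compatible when $T$ is *continuous with compact convex values*. Does $T$ have a continuous selection, and is (1) an equality? In Banach spaces both answers are positive by Michael's theorem [11]. Without local convexity we find three different answers when $X$ is an infinite-dimensional compact convex subset of a normed space:

- For $Y=\ell^p$ or $H^p$, (1) is always an equality.
- For the positive cone $Y=L^p_+$, a selection always exists, but (1) can be strict.
- For $Y=L^p$, there may be no selection, even if all values of $T$ are polytopes.

More generally, for closed convex $Y$ in an F-space, equality always holds exactly when every compact convex subset of $Y$ is locally convex (Theorems 6 and 11).

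The closest earlier work is that of Dobrowolski and van Mill [4], surveyed in [12, Section 3]. They proved that a lower semicontinuous map from a metrizable space into a metric linear space has a continuous selection if its values are compact, convex and of bounded dimension. They also showed that the bound cannot be omitted. No bound is needed on a locally finite-dimensional domain, by a theorem of van Mill [12, Theorem 12]. The counterexamples reported in [12] concern lower semicontinuous maps, and we know of no earlier one that is continuous.

For continuous maps into quasi-normed spaces, Theorem 2 lets the dimension grow like $\exp(o(1/\delta))$ at Hausdorff distance $\delta$ from a given value. Theorem 9 shows that $\exp(O(1/\delta))$ is too fast. Corollary 10 is a converse of van Mill's theorem that uses only continuous polytope-valued maps.

## 2. Preliminaries

Throughout, $E$ is a real metric linear space with an F-norm $|\cdot|$. Thus $|v+w|\le|v|+|w|$, and $|tv|\le|v|$ for $-1\le t\le 1$. It is an *F-space* if it is complete. We write $B(A,\delta)$ for the open $\delta$-neighborhood of a set or point $A$. A *polytope* is the convex hull $\operatorname{co}A$ of a nonempty finite set.

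For $Y\subset E$, let $cc(Y)$ be the space of nonempty compact convex subsets of $Y$ with the Hausdorff metric $h$. It is compact if $Y$ is compact. A map with compact convex values is continuous (upper and lower semicontinuous) exactly when it is continuous into $cc(Y)$. The operation $(t,C,D)\mapsto(1-t)C+tD$ is continuous, and

$$h\big((1-t)C+tD,\,L\big)\le h(C,L)+h(D,L)\qquad(C,D,L\in cc(E),\ 0\le t\le1).\tag{2}$$

A convex set is *locally convex* if each of its points has a base of convex relative neighborhoods, not necessarily open.

**Lemma 1** (Lawson [10], Roberts [15]). *A locally convex compact convex set is affinely homeomorphic to a subset of a Hausdorff locally convex space.*

For such a set $C$, every $\mu$ in the set $P(C)$ of Borel probability measures on $C$ has a *barycenter* $b_C(\mu)\in C$. It is the unique point at which each continuous affine function on $C$ equals its integral. The function $b_C$ is weak$^*$ continuous. If $C\subset K$ are two such sets, then $b_C=b_K$ on $P(C)$.

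Let $BL$ be the Banach space of bounded Lipschitz functions on $E$, normed by the larger of the supremum and the Lipschitz constant. We regard every $P(C)$ as a subset of $BL^*$, and convergence of measures means norm convergence there. By the Arzelà–Ascoli and Stone–Weierstrass theorems, this is weak$^*$ convergence on each fixed $P(C)$.

**Lemma 2.** *Let $X$ be metrizable and $T:X\to cc(E)$ continuous with locally convex values. Suppose that*

$$b_{T(x_n)}(\mu_n)\to b_{T(x)}(\mu)$$

*whenever $x_n\to x$, $\mu_n\in P(T(x_n))$, $\mu\in P(T(x))$ and $\mu_n\to\mu$. Then $T$ has a continuous selection through each point of its graph.*

**Proof.** The sets $P(T(x))$ are compact and convex in $BL^*$. Finitely supported measures are dense in them, and moving each atom by at most $\delta$ moves a measure by at most $\delta$. Hence $x\mapsto P(T(x))$ is lower semicontinuous. It remains so if its value at $x_0$ is replaced by the Dirac measure at a point $y_0\in T(x_0)$. Michael's theorem [11, Theorem 3.2″] gives a continuous selection $x\mapsto\mu_x$ of the modified map. Then $f(x)=b_{T(x)}(\mu_x)$ is a continuous selection of $T$ with $f(x_0)=y_0$. □

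Selecting measures and then integrating is a known method in locally convex spaces; see [12, Section 3].

**Lemma 3.** *Let $E$ be an F-space, and let $C,C_n\in cc(E)$ satisfy $h(C_n,C)\le2^{-n}$. Then the closed convex hull of $C\cup\bigcup_nC_n$ is compact.*

**Proof.** A point of the convex hull is a finite convex combination $t_0c+\sum t_nc_n$ with $c\in C$ and $c_n\in C_n$. Replacing each $c_n$ with $n>N$ by a nearest point of $C$ moves it by at most $2^{-N}$. The new point lies in the compact set $\operatorname{co}(C\cup C_1\cup\dots\cup C_N)$. So the convex hull is totally bounded. □

For metrizable spaces, $\dim$ denotes covering dimension. We call $x_0$ a *point of infinite dimension* if it has no finite-dimensional neighborhood. A space without such points is *locally finite-dimensional*.

**Lemma 4.** *Let $x_0$ be a point of infinite dimension of a metric space $(X,d)$, and let $Q_1,Q_2,\dots$ be polytopes. There are numbers $r_1>s_1>r_2>s_2>\dots\to0$ and continuous functions $g_n:X\to Q_n$ with the following property. Every continuous function from*

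$$X_n=\{x:s_n\le d(x,x_0)\le r_n\}$$

*to $Q_n$ agrees with $g_n$ at some point.*

**Proof.** Fix $r>0$. By the countable closed sum theorem [5, Chapter 3], the sets $\{r/k\le d(\cdot,x_0)\le r\}$ cannot have bounded dimension. We can therefore choose the radii inductively so that $\dim X_n\ge m:=\dim Q_n$.

The case $m=0$ is trivial. Otherwise, identify $Q_n$ homeomorphically with the Euclidean $m$-ball. By Alexandroff's theorem [5, Chapter 3], some continuous function from a closed subset of $X_n$ to the sphere $S^{m-1}$ has no continuous extension $X_n\to S^{m-1}$. Extend it to $g_n:X\to Q_n$ by Tietze's theorem. If a continuous $f:X_n\to Q_n$ never agreed with $g_n$, the point where the ray from $f(x)$ through $g_n(x)$ leaves the ball would define such an extension. □

## 3. Selection theorems

**Theorem 1.** *Let $Y$ be a closed convex subset of an F-space, and suppose that every compact convex subset of $Y$ is locally convex. Then every continuous map $T$ from a topological space into $cc(Y)$ has a continuous selection through each point of its graph.*

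**Proof.** It suffices to treat the identity map of the metric space $cc(Y)$, since its selections can be composed with $T$. We verify the hypothesis of Lemma 2.

Let $C_n\to C$ and $\mu_n\to\mu$, where $\mu_n\in P(C_n)$ and $\mu\in P(C)$. By Lemma 3, every subsequence has a further subsequence whose terms lie, together with $C$, in one set $K\in cc(Y)$. Since $K$ is locally convex, along this subsequence

$$b_{C_n}(\mu_n)=b_K(\mu_n)\to b_K(\mu)=b_C(\mu).$$

Hence the whole sequence converges to $b_C(\mu)$. □

**Remark.** The hypothesis holds if $E^*$ separates points, because compact sets then carry the weak topology. This covers $\ell^p$ and $H^p$. It also holds in certain Orlicz spaces with trivial dual, by a theorem of Kalton [7].

Now let $(E,\|\cdot\|)$ be quasi-normed. By the Aoki–Rolewicz theorem [9], we may pass to an equivalent quasi-norm for which $|v|=\|v\|^p$ is an F-norm, for some $0<p\le1$. Let $\rho=h^{1/p}$ be the Hausdorff distance measured with the quasi-norm.

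**Theorem 2.** *Let $X$ be metrizable, $E$ quasi-normed, and $T:X\to cc(E)$ a map with finite-dimensional values. Suppose that, for every $x_0\in X$,*

$$\rho\big(T(x),T(x_0)\big)\,\log\big(2+\dim T(x)\big)\to0\quad\text{as }x\to x_0.\tag{3}$$

*Then $T$ has a continuous selection through each point of its graph.*

**Proof.** By (3), $T$ is continuous. We again apply Lemma 2, writing $b$ for the usual finite-dimensional barycenter.

Let $x_n\to x_0$, and put $C_n=T(x_n)$, $L=T(x_0)$ and $\delta_n=\rho(C_n,L)$. Let $\mu_n\in P(C_n)$ converge to $\mu\in P(L)$. After changing $\mu_n$ and $b(\mu_n)$ by at most $1/n$, we may assume that $\mu_n$ has finite support. Fix a Euclidean norm $\|\cdot\|_2$ on $V=\operatorname{span}L$. Choose functions $F_n:C_n\to L$ with $\|F_n(y)-y\|\le\delta_n$.

For $y,y'\in C_n$ and $0\le t\le1$, the vector

$$F_n(ty+(1-t)y')-tF_n(y)-(1-t)F_n(y')$$

lies in $V$ and has quasi-norm at most $3^{1/p}\delta_n$. Its Euclidean norm is therefore at most $\kappa\delta_n$, with $\kappa$ independent of $n$. Splitting the atoms into two groups and inducting on $k$, we obtain

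$$\Big\|F_n(b(\nu))-\int F_n\,d\nu\Big\|_2\le k\kappa\delta_n\tag{4}$$

for every $\nu\in P(C_n)$ with at most $2^k$ atoms.

Apply Carathéodory's theorem to the points $(y,F_n(y))$. It gives a measure $\nu_n\in P(C_n)$ with at most $\dim C_n+\dim V+1$ atoms such that

$$b(\nu_n)=b(\mu_n),\qquad \int F_n\,d\nu_n=\int F_n\,d\mu_n .$$

By (3) and (4), $F_n(b(\mu_n))-\int F_n\,d\mu_n\to0$.

The image of $\mu_n$ under $F_n$ belongs to $P(L)$ and is within $\delta_n^p$ of $\mu_n$. It therefore converges to $\mu$, so $\int F_n\,d\mu_n\to b(\mu)$. Finally, $b(\mu_n)-F_n(b(\mu_n))\to0$. Thus $b(\mu_n)\to b(\mu)$. □

**Remark.** The halving argument for (4) comes from the theory of approximately convex functions [3,6].

**Theorem 3.** *Let $0<p<1$. Every continuous map $T$ from a topological space into $cc(L^p_+)$ has a continuous selection.*

**Proof.** The function $y\mapsto\int_0^1y^p$ is continuous and strictly concave on $L^p_+$. It has a unique maximizer on each $T(x)$. By Berge's maximum theorem, the maximizer depends continuously on $x$. □

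## 4. Obstructions to selections

Let $Q$ be a polytope and $z\in Q$. A *cut* of $(Q,z)$ is a set

$$\{y\in Q:\ell(y)\le\ell(z)\},$$

where $\ell$ is a linear functional on $\operatorname{span}Q$. Taking $\ell=0$ shows that $Q$ itself is a cut. We call $(Q_n,z_n)_{n\ge1}$ a *pinning sequence* for $L\in cc(E)$ if

$$\omega_n:=\sup\{h(C,L):C\text{ is a cut of }(Q_n,z_n)\}\to0.$$

Such a sequence dictates the value of every selection of a suitable map.

**Theorem 4.** *Let $Y\subset E$ be convex, and let $(Q_n,z_n)$ be a pinning sequence for $L\in cc(Y)$ with $Q_n\subset Y$. Let $x_0$ be a point of infinite dimension of a metrizable space $X$. Then there is a continuous map $T:X\to cc(Y)$ with $T(x_0)=L$ and the following properties.*

(i) *There is a continuous function $\tau:X\setminus\{x_0\}\to[1,\infty)$, tending to $\infty$ at $x_0$, such that for $x\neq x_0$ and $n=\lfloor\tau(x)\rfloor$ the value $T(x)$ is a polytope with*

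$$T(x)\subset\operatorname{co}(Q_n\cup Q_{n+1}),\qquad h(T(x),L)\le\omega_n+\omega_{n+1}.$$

(ii) *If $f$ is a continuous selection of $T$ on a neighborhood of $x_0$, then $z_n\to f(x_0)$.*

**Proof.** Give $\operatorname{span}Q_n$ an inner product, and choose $\varepsilon_n>0$ so that $\langle v,v\rangle\le\varepsilon_n$ implies $|v|\le1/n$. For $q\in Q_n$ put

$$R_n(q)=\{y\in Q_n:\langle q-z_n,\,y-z_n\rangle\le\varepsilon_n\}.$$

This polytope-valued map has a closed graph, so it is upper semicontinuous. The point $z_n$ satisfies the inequality strictly, so the points that do so are dense in $R_n(q)$. Hence $R_n$ is also lower semicontinuous.

Since $R_n(q)$ contains a cut and is contained in $Q_n$, we have $h(R_n(q),L)\le\omega_n$. By the choice of $\varepsilon_n$,

$$q\in R_n(q)\ \Longrightarrow\ |q-z_n|\le1/n.\tag{5}$$

Take $X_n$ and $g_n$ from Lemma 4. Let $\tau\ge1$ be a continuous nonincreasing function of $d(x,x_0)>0$ that equals $n$ when $s_n\le d(x,x_0)\le r_n$. Define $T(x_0)=L$ and

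$$T(x)=(1-t)R_n(g_n(x))+tR_{n+1}(g_{n+1}(x))\qquad\text{if }\tau(x)=n+t,\ 0\le t\le1.$$

The formulas agree at integer values of $\tau$, so $T$ is continuous off $x_0$. Inequality (2) gives (i), and hence continuity at $x_0$.

Let $f$ be as in (ii). For large $n$ it is defined on $X_n$, where $f(x)\in R_n(g_n(x))\subset Q_n$. Lemma 4 gives $x_n\in X_n$ with $f(x_n)=g_n(x_n)$. By (5), $|f(x_n)-z_n|\le1/n$. Since $x_n\to x_0$, (ii) follows. □

**Remark.** For lower semicontinuous maps, Brouwer-type obstructions on simplices go back to von Weizsäcker and Filippov; see [12, Section 2]. There the values are faces, which can be single vertices. Continuity at $x_0$ requires all nearby values to be close to one set $L$. The next theorem produces such a set from any failure of local convexity in a compact convex set.

**Theorem 5.** *Let $Y\subset E$ be convex. Suppose that finite sets $A_n\subset Y$ satisfy $A_n\to\{y\}$ and $\operatorname{co}A_n\to L_0\in cc(Y)$ in the Hausdorff metric, and let $z\in L_0$. Then some $L\in cc(L_0)$ containing $y$ and $z$ has a pinning sequence $(Q_n,z_n)$ with $Q_n\subset Y$ and $z_n\to z$.*

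**Proof.** Let $\mathcal M$ consist of those $M\in cc(L_0)$ such that, for every $\delta>0$, some finite $A\subset Y$ satisfies

$$A\subset B(y,\delta),\qquad \operatorname{co}A\cap B(z,\delta)\ne\emptyset,\qquad \operatorname{co}A\subset B(M,\delta).\tag{6}$$

Then $L_0\in\mathcal M$, and every member of $\mathcal M$ contains $y$ and $z$. If $M$ is the intersection of a chain in $\mathcal M$, then by compactness each $B(M,\delta/2)$ contains a member of the chain. Hence $M\in\mathcal M$. By Zorn's lemma, $\mathcal M$ has a minimal member $L$.

Choose $A_n'$ satisfying (6) for $M=L$ and $\delta=1/n$. Put $Q_n=\operatorname{co}A_n'$, and take $z_n\in Q_n\cap B(z,1/n)$.

Let $C_n$ be any cut of $(Q_n,z_n)$. Each vertex of $C_n$ is a vertex of $Q_n$ or lies on an edge of $Q_n$. It is therefore a convex combination of at most two points of $A_n'$, and so lies in $B(y,2/n)$. Also $z_n\in C_n$.

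The set $L\cup\bigcup_nQ_n$ is compact. Hence every subsequence of $(C_n)$ has a further subsequence converging to some $M\in cc(L)$. The vertex sets of these $C_n$ show that $M\in\mathcal M$, and minimality gives $M=L$. Thus $C_n\to L$ for every choice of cuts, which means that $\omega_n\to0$. □

**Theorem 6.** *Let $Y$ be a closed convex subset of an F-space, and let $X$ be a metrizable space that is not locally finite-dimensional. The following are equivalent.*

(a) *Every compact convex subset of $Y$ is locally convex.*

(b) *Every continuous $T:X\to cc(Y)$ has a continuous selection through each point of its graph.*

(c) *If $T:X\to cc(Y)$ is continuous and $T(x)$ is not a singleton, then $T$ has two continuous selections near $x$ that differ at $x$.*

*If* (a) *fails, then* (c) *fails at any prescribed point of infinite dimension.*

**Proof.** Theorem 1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear.

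Suppose that $K\in cc(Y)$ is not locally convex at $y$. Then there is $\varepsilon>0$ such that no set $\operatorname{co}(K\cap B(y,1/n))$ lies in $B(y,\varepsilon)$. Choose finite sets $A_n\subset K\cap B(y,1/n)$ with $\operatorname{co}A_n\not\subset B(y,\varepsilon)$. Along a subsequence, $\operatorname{co}A_n$ converges to some $L_0\in cc(K)$, which contains a point $z\ne y$.

Let $x_0\in X$ be a point of infinite dimension. Theorems 5 and 4 give a continuous $T$ with $y,z\in T(x_0)$ such that every continuous selection near $x_0$ takes the value $z$ there. □

Reflection turns this uniqueness into nonexistence when $L$ is a segment.

**Theorem 7.** *Suppose that $E$ contains finite sets $A_n\to\{0\}$ whose convex hulls converge to a nondegenerate segment. Let $x_0$ be a point of infinite dimension of a metrizable space $X$. Then some continuous polytope-valued map $T:X\multimap E$ has no continuous selection on any neighborhood of $x_0$.*

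**Proof.** Apply Theorem 5 with $y=0$ and with $z$ a nonzero endpoint of the limit segment. Then $L=[z',z]$ for some $z'\ne z$. The affine isometry $v\mapsto z+z'-v$ preserves $L$ and carries cuts to cuts. Apply it to the odd terms of the pinning sequence. The result is a pinning sequence for $L$ whose points accumulate at both $z$ and $z'$. Now use Theorem 4(ii). □

**Remark.** The hypothesis holds whenever $E$ has a nonzero needle point in the sense of Roberts [14]; see also [9].

**Corollary 8.** *Let $E$ be an F-space in which the common kernel of the functionals in $E^*$ has dimension at most one. Then every continuous map from the Hilbert cube into $cc(E)$ has a continuous selection if and only if every compact convex subset of $E$ is locally convex.*

**Proof.** Sufficiency is Theorem 1. If the condition fails, take $A_n$ and $L_0$ as in the proof of Theorem 6, translated so that $y=0$. For each $\ell\in E^*$ we have $\max_{\operatorname{co}A_n}|\ell|=\max_{A_n}|\ell|\to0$. So $L_0$ lies in the common kernel and is a nondegenerate segment. Theorem 7 applies. □

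In $L^p$ we use the F-norm $|v|=\int_0^1|v(s)|^p\,ds$. We write $\mathbf 1$ for the constant function and $[0,\mathbf 1]=\{t\mathbf 1:0\le t\le1\}$.

**Theorem 9.** *Let $0<p<1$, and let $x_0$ be a point of infinite dimension of a metrizable space $X$.*

(i) *There is a continuous polytope-valued map $T:X\multimap L^p_+$ with $T(x_0)=[0,\mathbf 1]$, all of whose continuous selections satisfy $f(x_0)=\mathbf 1$.*

(ii) *There is a continuous polytope-valued map $T:X\multimap L^p$ with $T(x_0)=[0,\mathbf 1]$ that has no continuous selection on any neighborhood of $x_0$. It satisfies* (3) *at every point other than $x_0$, and*

$$\sup_{x\in X}\ \rho\big(T(x),T(x_0)\big)\,\log\big(2+\dim T(x)\big)<\infty.\tag{7}$$

**Proof.** Let $\xi_1,\xi_2,\dots$ be independent random variables on $(0,1)$, each with density $s^{-2}$ on $[1,\infty)$. For a finite probability vector $t$, let $H(t)=\sum t_i\log(1/t_i)$ be its entropy. We claim that

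$$\Big|\sum t_i\xi_i-H(t)\mathbf 1\Big|\le c:=1+\frac1{1-p}.\tag{8}$$

Discard the indices with $t_i=0$. Write $t_i\xi_i=U_i+W_i$, where $U_i=t_i\xi_i$ on $\{t_i\xi_i\le1\}$ and $U_i=0$ elsewhere. Direct integration gives

$$\int U_i=t_i\log\frac1{t_i},\qquad \int U_i^2\le t_i,\qquad \int W_i^p=\frac{t_i}{1-p}.$$

Thus $\sum U_i$ has mean $H(t)$ and variance at most $1$. Jensen's inequality gives $|\sum U_i-H(t)\mathbf 1|\le1$. Subadditivity gives $|\sum W_i|\le1/(1-p)$. This proves (8).

Put

$$Q_n=\operatorname{co}\Big\{\frac{\xi_i}{\log(n+1)}:1\le i\le n+1\Big\},\qquad \gamma_n=\frac{c}{(\log(n+1))^p},$$

and let $z_n$ be the average of the $n+1$ listed points. On $n+1$ points the entropy lies in $[0,\log(n+1)]$. It vanishes at unit vectors and is largest at the uniform vector. By (8), therefore:

- every point of $Q_n$ is within $\gamma_n$ of $L=[0,\mathbf 1]$;
- every vertex of $Q_n$ is within $\gamma_n$ of $0$;
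- $|z_n-\mathbf 1|\le\gamma_n$.

Each cut contains $z_n$ and at least one vertex, and hence the segment joining them. It follows that $\omega_n\le2\gamma_n$. Since $Q_n\subset L^p_+$, Theorem 4 gives (i).

For (ii), replace $(Q_n,z_n)$ by $(\mathbf 1-Q_n,\mathbf 1-z_n)$ for odd $n$. This does not change $\omega_n$, but $(z_n)$ now diverges. So the map $T$ of Theorem 4 has no continuous selection near $x_0$.

For $n=\lfloor\tau(x)\rfloor$, the set $T(x)$ lies in the span of $\mathbf 1,\xi_1,\dots,\xi_{n+2}$. Consequently

$$\dim T(x)\le n+3,\qquad \rho(T(x),L)\le\frac{(4c)^{1/p}}{\log(n+1)}.$$

This proves (7). Off $x_0$ the dimension is locally bounded, so (3) follows there from continuity. □

**Remark.** Multiplying $T$ by a small positive scalar makes the supremum in (7) as small as we wish. So the limit $0$ in Theorem 2 cannot be replaced by any positive upper bound.

The polytopes $Q_n$ are a quantitative form of Roberts's needles. The entropy is Ribe's functional [13], and its realization by independent random variables in $L^p$ goes back to Kalton [8].

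**Corollary 10.** *Let $0<p<1$.*

(i) *A metrizable space $X$ is locally finite-dimensional if and only if every continuous polytope-valued map $X\multimap L^p$ has a continuous selection.*

(ii) *Some continuous map from the Hilbert cube into $cc(L^p)$ has no continuous selection on any nonempty open set.*

**Proof.** (i) On a locally finite-dimensional paracompact space, every lower semicontinuous map with complete convex values in a metric linear space has a continuous selection [12, Theorem 12]. The converse is Theorem 9(ii).

(ii) Let $(x_k)$ be dense in the Hilbert cube, and let $T_k$ be the map constructed in Theorem 9(ii) for the point $x_k$. By the last display of that proof, the ranges of the $T_k$ lie in one bounded set. Choose disjoint intervals $I_k\subset(0,1)$ and linear isometries $J_k$ of $L^p$ onto $L^p(I_k)\subset L^p$. Put

$$T(x)=\Big\{\sum_k2^{-k}J_ky_k:\ y_k\in T_k(x)\Big\}.$$

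The series converge uniformly, so $T$ is continuous with compact convex values. Suppose that $f$ is a continuous selection of $T$ on a nonempty open set $U$. Then $x\mapsto2^kJ_k^{-1}(f(x)|_{I_k})$ is a continuous selection of $T_k$ on $U$. This is impossible when $x_k\in U$. □

## 5. Generalized quasi-equilibrium problems

In this section $X$ is an infinite-dimensional compact convex subset of a normed space. Every neighborhood in $X$ contains a homothetic copy of $X$, so every point of $X$ is a point of infinite dimension.

**Theorem 11.** *Let $Y$ be a closed convex subset of an F-space. The following are equivalent.*

(a) *Every compact convex subset of $Y$ is locally convex.*

(b) *Equality holds in* (1) *for every continuous $T:X\to cc(Y)$ and all $S$ and $\varphi$.*

(c) *Equality holds in* (1) *whenever $T:X\to cc(Y)$ is continuous, $S(x)=X$ for all $x$, and $\varphi$ is continuous, affine in its last variable, and satisfies $\varphi(x,y,x)=0$.*

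**Proof.** Assume (a), and let $(\hat x,\hat y)$ solve the GQEP. Theorem 1 gives a continuous selection $f$ with $f(\hat x)=\hat y$. Then $\hat x\in\operatorname{Sol}(S,f,\varphi)$. This proves (b), which contains (c).

Suppose that (a) fails. Choose $x_0,x_1\in X$ and a continuous linear functional $\ell$ with $\ell(x_1-x_0)>0$. By Theorem 6, there are a continuous $T:X\to cc(Y)$ and a point $y_0\in T(x_0)$ such that no continuous selection takes the value $y_0$ at $x_0$. Let $S(x)=X$ and

$$\varphi(x,y,u)=|y-y_0|\,\ell(u-x).$$

Then $(x_0,y_0)$ solves the GQEP. But $\varphi(x_0,f(x_0),x_1)>0$ for every continuous selection $f$. So $x_0$ does not belong to the left side of (1), and (c) fails. □

Call the data *regular* if $S:X\to cc(X)$ and $T:X\to cc(Y)$ are continuous, and $\varphi$ is continuous, quasi-concave in its last variable, and satisfies $\varphi(x,y,x)\le0$.

**Corollary 12.** *Let $0<p<1$, and consider regular data.*

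(i) *For $Y=\ell^p$ or $H^p$, the two sides of* (1) *are equal and nonempty.*

(ii) *For $Y=L^p_+$, both sides are nonempty, but they can differ.*

(iii) *For $Y=L^p$, the right side is always nonempty. There is a polytope-valued $T$ for which the left side is empty for all $S$ and $\varphi$.*

**Proof.** Let $M(x,y)$ be the set of maximizers of $\varphi(x,y,\cdot)$ on $S(x)$. By Berge's theorem, $M$ is upper semicontinuous with nonempty compact convex values. If $f$ is a continuous selection of $T$, the Kakutani–Fan–Glicksberg theorem gives $\hat x\in M(\hat x,f(\hat x))$. Then $\hat x\in\operatorname{Sol}(S,f,\varphi)$.

Now (i) follows from Theorems 1 and 11. Nonemptiness in (ii) follows from Theorem 3. By Theorems 9(i) and 6, $L^p_+$ fails condition (a). Hence Theorem 11 gives regular data for which (1) is strict.

For (iii) we use Park's theorem [2, Lemma 6]: an upper semicontinuous self-map of an admissible convex set, with compact acyclic values and relatively compact range, has a fixed point. The sets $X$ and $L^p$ are admissible [2, Section 2], and so is their product. The theorem applies to

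$$(x,y)\mapsto M(x,y)\times T(x),$$

whose range lies in the compact set $X\times T(X)$. A fixed point solves the GQEP. The last assertion is Theorem 9(ii). □

**Final Remark.** Theorem 6 characterizes the existence of selections through prescribed points. For convex sets, the existence of just one selection for each map is strictly weaker, as $L^p_+$ shows. For whole F-spaces we have proved the two properties equivalent only under the hypothesis of Corollary 8, and we do not know whether they are equivalent in general.
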